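\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RG}{\mathbb{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ext}{ext}

\title{Binary Public Goods Games with Worst-Case Costs\\ Are Hard on Almost Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary networked public goods game, each player decides whether to invest, and her
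payoff depends on how many of her neighbors do. Deciding whether a pure-strategy Nash
equilibrium exists is NP-complete, but the known proofs rely on specially designed
networks. We show that the problem is NP-hard, under randomized reductions, on a uniformly
random network. The investment costs are chosen in the worst case from three fixed values,
all players share one fixed externality function, and no player is ever indifferent.
The result extends to every random network on $n$ players whose edges are independent and
have probabilities between $n^{\delta-1}$ and $1-n^{\delta-1}$, for fixed $\delta>0$.
Finally, we locate the transition for Erd\H{o}s--R\'enyi graphs with edge probability $p$.
For fixed $\varepsilon>0$, the problem is hard in the same sense if
$\min\{p,1-p\}\ge(1+\varepsilon)/n$. If $\min\{p,1-p\}\le(1-\varepsilon)/n$, then with
high probability all games on the network can be solved in polynomial time.
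\end{abstract}

\section{Introduction}

Someone who gets vaccinated or reports a crime bears a private cost and benefits the people
around her. Binary networked public goods (BNPG) games describe such decisions. The players
are the nodes of a graph, each one either invests or abstains, and her benefit is a
non-decreasing function of the number of investors among herself and her neighbors.

\citet{yu2020} proved that it is NP-complete to decide whether a BNPG game has a
pure-strategy Nash equilibrium (PSNE), and gave polynomial-time algorithms for trees and
complete graphs. Later work extended the hardness to restricted utilities and restricted
graphs. In all of these reductions the hard instance is written into the edges of the
network. They therefore leave room for an algorithm that solves every game on a
\emph{typical} network.

There are reasons to hope for such an algorithm. A player cannot tell her neighbors apart,
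so her utility cannot be made to ignore selected edges. A high cost removes a player, but a
uniformly random graph on $n$ nodes contains all induced subgraphs only up to size
$O(\log n)$. Moreover, games with the utilities used in~\cite{yu2020} can be solved in
quasi-polynomial time on almost all graphs, as we explain in Section~\ref{sec:model}.

We show that the problem is nevertheless hard on almost every network. With high
probability, a uniformly random graph on $n$ nodes has the following property: every graph
$F$ on $n^{\Omega(1)}$ nodes can be encoded \emph{in the costs alone}, so that the PSNEs
are in bijection with the proper $3$-colorings of $F$. The games use one fixed externality
function and the costs $1$, $3$ and $5$, and they have no ties. Unless
$\mathrm{NP}=\mathrm{RP}$, it follows that no polynomial-time algorithm handles all cost
vectors on even a constant fraction of the networks of each large size. Unless
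$\mathrm{NP}\subseteq\mathrm{P/poly}$, the same is true of polynomial-size circuits that
are tailored to the network.

We prove this for all random graphs with independent edges whose probabilities lie in
$[n^{\delta-1},1-n^{\delta-1}]$ (Theorem~\ref{th:main}). For example, one may start with an
arbitrary network and flip each pair of nodes with probability $n^{-0.99}$. For
Erd\H{o}s--R\'enyi graphs we find the sharp transition (Theorem~\ref{th:threshold}).
Hardness begins when the expected degree passes $1$, and it ends when the expected number of
non-neighbors falls below $1$. The two tractable ranges are those in which the network
resembles a forest or a complete graph. Table~\ref{tab:results} collects the results.
Throughout, the costs are worst-case and may depend on the network; we make no claim about
random costs.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
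network & edge probabilities & worst-case utilities\\
\midrule
uniformly random & $1/2$ & hard\\
independent edges & all in $[n^{\delta-1},\,1-n^{\delta-1}]$ & hard\\
Erd\H{o}s--R\'enyi & $\min\{p,1-p\}\ge(1+\varepsilon)/n$ & hard\\
Erd\H{o}s--R\'enyi & $\min\{p,1-p\}\le(1-\varepsilon)/n$ & poly, with high probability\\
\bottomrule
\end{tabular}
\caption{Deciding the existence of a PSNE on a random network, for fixed
$\delta,\varepsilon>0$. ``Hard'' is meant in the sense of Proposition~\ref{prop:hard}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\citet{yang2020} proved hardness of deciding the existence of non-trivial equilibria when
all players have the same utility. \citet{maiti2022} proved NP-completeness for games
without ties on $3$-regular graphs, and gave a polynomial-time algorithm for bounded
treewidth. \citet{papadimitriou2023} classified utility functions on directed graphs. For
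undirected graphs, work of \citet{gilboa2022} and \citet{klimm2023} led to the theorem of
\citet{gilboa2024}: deciding whether there is a PSNE with at least one investor is
NP-complete, under Turing reductions, for every finite non-monotone best-response pattern.
These results are the closest to ours. Gilboa's theorem fixes the utilities and lets the
reduction choose the network, whereas we prescribe the distribution of the network and let
the reduction choose the costs. We know of no earlier hardness result of this kind for BNPG
games.

Our proof borrows several ideas. Players who respond to parity impose linear equations over
$\F$~\cite{sutner1989,papadimitriou2023}. Eliminating such players is a form of the
vertex-minor operation. That random objects contain all small minors is known for
representable matroids~\cite{altschuler2017} and for
vertex-minors~\cite{cautres2024,ascoli2026}, and this suggested our approach. Linear
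equations alone cannot give hardness, so we also control neighbor counts modulo $4$, using
$\Z_4$-valued quadratic forms~\cite{brown1972}. Generating a nearly random instance together
with a hidden structure is the method of \citet{ajtai1999} and \citet{juels2000}.
\citet{venkatesan1988} proved average-case completeness for a different problem on random
graphs.

\section{Model}\label{sec:model}

We use the model of~\cite{yu2020}. Let $G$ be a simple undirected graph on the players
$\V=\{1,\dots,n\}$. In a profile $x\in\{0,1\}^n$, player $i$ invests if $x_i=1$. We write
$n_i(x)$ for the number of her investing neighbors and $|x|$ for the total number of
investors. Her utility is
\[
u_i(x)=g_i\bigl(x_i+n_i(x)\bigr)-c_ix_i ,
\]
where the externality function $g_i$ is non-decreasing and $c_i$ is her cost. Put
$\Delta g_i(j)=g_i(j+1)-g_i(j)$.

\begin{defn}
A profile $x$ is a PSNE if $\Delta g_i(n_i(x))\ge c_i$ whenever $x_i=1$, and
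$\Delta g_i(n_i(x))\le c_i$ whenever $x_i=0$. A game is \emph{homogeneous} if all $g_i$
are equal.
\end{defn}

Given rational numbers $\pp=(p_{ij})$, the random graph $\RG(n,\pp)$ contains each edge
$\{i,j\}$ independently with probability $p_{ij}$. If all $p_{ij}$ equal $p$, this is the
Erd\H{o}s--R\'enyi graph $\RG(n,p)$. Thus $\RG(n,1/2)$ is uniform over all graphs on $\V$.
\emph{With high probability} (w.h.p.) means with probability tending to $1$, and we always
assume that $n$ is sufficiently large. The constants $\delta$ and $\varepsilon$ are
rational. Our algorithms may toss coins of rational bias; simulating these with fair coins
causes an exponentially small error.

We identify profiles with vectors over $\F$, and we let $M$ be the adjacency matrix of $G$
plus the identity, over $\F$. For a symmetric matrix $B$, we write $B_{S,S'}$ for a
submatrix and $B_S$ for $B_{S,S}$. We also put
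\[
\ker_S B=\{x:\ x \text{ vanishes outside } S \text{ and } Bx \text{ vanishes on } S\}.
\]
If $S$ indexes a basis of the rows of $B$, then $B_S$ is invertible. Indeed, by symmetry the
columns indexed by $S$ span all columns, so deleting the other columns does not reduce the
rank of these rows.

Many utilities that are hard in the worst case become much easier on $\RG(n,1/2)$. Suppose
that all but $O(1)$ players strictly prefer to abstain once more than $d$ neighbors invest,
where $d$ is a constant. This covers the reduction in~\cite{yu2020} and every finite pattern
in~\cite{gilboa2024}. In a PSNE, the investors among these players induce a graph of maximum
degree at most $d$, so a $1/(d+1)$ fraction of them form an independent set. W.h.p.\ all
independent sets have size $O(\log n)$. Every PSNE then has $O(\log n)$ investors, and
exhaustive search takes time $n^{O(\log n)}$.

\section{Homogeneous BNPG}\label{sec:frames}

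All our hard games use the function $g$ with $g(0)=0$ and
\[
\Delta g(j)=2,\ 4,\ 0,\ 4\qquad\text{for } j\equiv0,\ 1,\ 2,\ 3 \pmod 4,
\text{ respectively.}
\]
The three costs give the following best responses, none of which involves a tie.
\begin{description}
\item[Cost $5$:] The player never invests.
\item[Cost $3$:] The player invests if and only if $n_i(x)$ is odd. Equivalently, she plays
a best response if and only if $(Mx)_i=0$.
\item[Cost $1$:] The player abstains if and only if $n_i(x)\equiv2\pmod4$.
\end{description}

\subsection{Frames}

We first describe a structure that lets a network simulate $3$-coloring. Fix $m\ge5$. Let
$\I$ be the set of two-element subsets of $\{0,1,\dots,m\}$, and put
\[
r=|\I|=m(m+1)/2,\qquad k=2m+r\le m^2 .
\]
We write a vector $w\in\F^k$ as $(t,\lambda)$, where $t=(t_1,\dots,t_m)$ with $t_i\in\F^2$,
and $\lambda\in\F^{\I}$. We set $t_0=0$. The three nonzero elements of $\F^2$ will be the
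colors.

\begin{defn}\label{def:frame}
An \emph{$m$-frame} in $G$ consists of a set $Z\subseteq\V$, distinct players $y_e\notin Z$
for $e\in\I$, called \emph{testers}, and a linear isomorphism $\varphi:\F^k\to\ker_ZM$. For
all $e=\{i,j\}\in\I$ and all $(t,\lambda)$ we require
\begin{align}
n_{y_e}(\varphi(t,\lambda))&\equiv\lambda_e \pmod 2, \label{eq:frame1}\\
n_{y_e}(\varphi(t,0))&\equiv2\pmod 4\quad\text{if and only if}\quad t_i\ne t_j .
\label{eq:frame2}
\end{align}
\end{defn}

A frame in an induced subgraph of $G$ is also a frame in $G$.

\begin{theorem}\label{th:frame}
Suppose that $G$ has an $m$-frame, and let $F$ be a graph on $\{1,\dots,m\}$. Give cost $1$
to each tester $y_e$ such that $0\in e$ or $e$ is an edge of $F$. Give cost $3$ to the other
testers and to the players in $Z$, and cost $5$ to everyone else. Then the PSNEs of the game
are in bijection with the proper $3$-colorings of $F$.
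\end{theorem}

\begin{proof}
Let $x$ be a PSNE. Only testers and players in $Z$ can invest, and $Mx$ vanishes on $Z$.
Take any $w=(t,\lambda)$. The vector $\varphi(w)$ is supported on $Z$, and $M\varphi(w)$
vanishes on $Z$. The symmetry of $M$ and \eqref{eq:frame1} give
\[
0=\varphi(w)^{\top}Mx=x^{\top}M\varphi(w)=\sum_{e\in\I}x_{y_e}\lambda_e .
\]
Since $\lambda$ is arbitrary, no tester invests. Hence $x\in\ker_ZM$.

It remains to determine which profiles $\varphi(t,\lambda)$ are PSNEs. In such a profile
everyone except possibly the testers plays a best response, and the testers abstain. An
abstaining tester of either cost needs an even count, so \eqref{eq:frame1} forces
$\lambda=0$. The testers of cost $3$ are then satisfied. By \eqref{eq:frame2}, those of cost
$1$ are satisfied exactly when $t_i\ne0$ for all $i\ge1$ and $t_i\ne t_j$ for all edges
$\{i,j\}$ of $F$.
\end{proof}

\subsection{Hardness on a Random Network}

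\begin{defn}
An \emph{$m$-sampler} for $\RG(n,\pp)$ is a randomized polynomial-time algorithm that, given
$\pp$, either fails or returns a graph together with an $m$-frame in it. The total variation
distance between the returned graph and $\RG(n,\pp)$ must tend to $0$, with failure counted
as a separate outcome.
\end{defn}

We say that an algorithm or a circuit \emph{solves} $G$ if, for every cost vector in
$\{1,3,5\}^n$, it correctly decides whether the game on $G$ with externality function $g$
has a PSNE.

\begin{proposition}\label{prop:hard}
Let $\alpha,\gamma>0$ be constants. Suppose that a sequence of distributions $\RG(n,\pp)$
has an $m$-sampler with $m=\lfloor n^{\alpha}\rfloor$, and let $G\sim\RG(n,\pp)$.
\begin{enumerate}
\item W.h.p.\ $G$ has an $m$-frame.
\item Suppose that $\pp$ is computable in time polynomial in $n$. If a polynomial-time
algorithm solves $G$ with probability at least $\gamma$ for all large $n$, then
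$\mathrm{NP}=\mathrm{RP}$.
\item If, for a fixed polynomial $s$ and all large $n$, the probability that some circuit of
size $s(n)$ solves $G$ is at least $\gamma$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim holds because every graph returned by the sampler has a frame.

For the second, let $F$ be an instance of $3$-coloring, which is
NP-complete~\cite{garey1976}. Choose $n$ polynomially large so that $F$ has at most $m$
nodes, and pad $F$ with isolated nodes. Run the sampler once. With probability at least
$\gamma/2$ it returns a graph that the algorithm solves. In that case
Theorem~\ref{th:frame} lets us decide the $3$-colorability of every graph on
$\{1,\dots,m\}$. Go through the non-edges of $F$, adding each one if the graph stays
$3$-colorable. If $F$ is $3$-colorable, this ends with a complete multipartite graph with at
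most three parts, from which we read off a coloring. We accept only if we have found a
proper $3$-coloring of $F$. Thus $3$-coloring is in $\mathrm{RP}$.

For the third, the first claim shows that for every large $n$ some graph has both an
$m$-frame and a circuit of size $s(n)$ that solves it. Each cost in Theorem~\ref{th:frame}
depends on at most one entry of the adjacency matrix of $F$. This gives polynomial-size
circuits for $3$-coloring.
\end{proof}

\section{Games on Perturbed Networks}\label{sec:dense}

\begin{theorem}\label{th:main}
Fix $0<\delta<1$. If $n^{\delta-1}\le p_{ij}\le1-n^{\delta-1}$ for all $i\ne j$, then
$\RG(n,\pp)$ has an $m$-sampler with $m=\lfloor n^{\delta/22}\rfloor$. In particular, the
conclusions of Proposition~\ref{prop:hard} hold for these distributions, which include the
uniform distribution.
\end{theorem}

The proof condenses the network into a much smaller algebraic object, its summary. We show
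that a frame can be planted in a uniformly random summary while barely changing its
distribution. We then expand a uniformly random summary into a network with the prescribed
distribution. Throughout this section,
\[
p=\min_{i\ne j}\min\{p_{ij},1-p_{ij}\},\qquad D=60k^3,\qquad u=12D^3,\qquad h=ru+k .
\]
Since $k\le n^{\delta/11}$, $h=O(k^{10})$ and $np\ge n^\delta$, we have
\begin{equation}\label{eq:room}
h\ln n=o(np).
\end{equation}

\subsection{Summaries}

For $\xi\in\F$, let $[\xi]$ be the corresponding element $0$ or $1$ of $\Z_4$. Let $\Q_d$ be
the additive group of functions $\F^d\to\Z_4$ of the form
\[
q(v)=\sum_i a_i[v_i]+2\sum_{i<j}b_{ij}[v_i][v_j],\qquad a_i\in\Z_4,\quad b_{ij}\in\{0,1\}.
\]
The coefficients are determined by the function, so $|\Q_d|=2^{d(d+3)/2}$. The square of an
integer is $0$ or $1$ modulo $4$ according to its parity. Hence a linear form
$\ell(v)=\sum_i\ell_iv_i$ satisfies
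\begin{equation}\label{eq:square}
[\ell(v)]=\Bigl(\sum_i[\ell_i][v_i]\Bigr)^2
=\sum_i[\ell_i][v_i]+2\sum_{i<j}[\ell_i\ell_j][v_i][v_j].
\end{equation}
So $[\ell]\in\Q_d$. These functions generate $\Q_d$, because
$2[v_i][v_j]=[v_i]+[v_j]-[v_i+v_j]$.

\begin{lemma}\label{lem:restrict}
Let $\psi,\psi':\F^k\to\F^D$ be injective linear maps, and let $q$ be uniform in $\Q_D$.
Then $q\circ\psi$ is uniform in $\Q_k$. If the images of $\psi$ and $\psi'$ meet only in
$0$, then $q\circ\psi$ and $q\circ\psi'$ are independent.
\end{lemma}

\begin{proof}
Every linear form on $\F^k$ equals $\ell\circ\psi$ for some linear form $\ell$ on $\F^D$.
Thus $q\mapsto q\circ\psi$ is a homomorphism onto $\Q_k$. Under the additional assumption we
can also require $\ell\circ\psi'=0$, and likewise with the two maps exchanged. So
$q\mapsto(q\circ\psi,q\circ\psi')$ is a homomorphism onto $\Q_k\times\Q_k$.
\end{proof}

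For $e=\{i,j\}\in\I$, write $t_i+t_j=(\alpha_e,\beta_e)$, and define $f_e\in\Q_k$ by
\begin{equation}\label{eq:f}
f_e(t,\lambda)=[\alpha_e]+[\beta_e]+[\alpha_e+\beta_e+\lambda_e].
\end{equation}
The parity of $f_e$ is $\lambda_e$, and $f_e(t,0)=2$ exactly when $t_i\ne t_j$. So
\eqref{eq:frame1} and \eqref{eq:frame2} hold whenever $n_{y_e}\circ\varphi$ equals $f_e$ or
$-f_e$ modulo $4$.

\begin{defn}
A \emph{summary} consists of a symmetric matrix $B\in\F^{D\times D}$ and functions
$q_e\in\Q_D$ for $e\in\I$. A \emph{frame in the summary} is a set
$S\subseteq\{1,\dots,D\}$ with a linear isomorphism $\psi:\F^k\to\ker_SB$ such that
$q_e\circ\psi=f_e$ for all $e$.
\end{defn}

Let $T=\{1,\dots,D\}$, $Y=\{y_e:e\in\I\}$ and $Z_0$ be disjoint sets of players, with
$|Y|=r$ and $M_{Z_0}$ invertible. Put $\Gamma=M_{Z_0}^{-1}$ and $W=M_{Z_0,T}$. For
$v\in\F^T$, let $\ext(v)$ be the profile that equals $v$ on $T$, equals $\Gamma Wv$ on
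$Z_0$, and is zero elsewhere. We say that $G$ \emph{realizes} the summary if, for such a
choice of sets,
\begin{equation}\label{eq:realize}
B=M_T+W^{\top}\Gamma W
\qquad\text{and}\qquad
q_e(v)\equiv n_{y_e}(\ext(v))\pmod4\quad\text{for all } e,v.
\end{equation}

\begin{lemma}\label{lem:lift}
If $G$ realizes a summary with a frame $(S,\psi)$, then $Z=Z_0\cup S$, the players $y_e$,
and $\varphi=\ext\circ\,\psi$ form an $m$-frame in $G$.
\end{lemma}

\begin{proof}
Let $x$ be supported on $Z_0\cup T$, and let $v$ be its restriction to $T$. Then $Mx$
vanishes on $Z_0$ if and only if $x=\ext(v)$. In that case $Mx$ equals $Bv$ on $T$. So
$\ext$ maps $\ker_SB$ isomorphically onto $\ker_ZM$. Finally,
$n_{y_e}\circ\varphi\equiv q_e\circ\psi=f_e\pmod 4$.
\end{proof}

\subsection{Planting a Frame}

\begin{proposition}\label{prop:plant}
There is a randomized algorithm, running in time polynomial in $k$, that either fails or
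returns a summary with a frame in it. The total variation distance between the returned
summary and a uniformly random summary is $o(1)$ as $k\to\infty$, with failure counted as a
separate outcome.
\end{proposition}

\begin{proof}
Recall that a symmetric matrix $C$ over $\F$ is \emph{alternating} if its diagonal is zero,
or equivalently if $v^{\top}Cv=0$ for all $v$. The inverse of an invertible alternating
matrix is alternating.

\emph{The algorithm.} Let $\rho=18k^3$. Draw the diagonal of $B$ uniformly, and fail if it
has fewer than $k+\rho$ zeros. This happens with probability $o(1)$, and from now on we
condition on a diagonal with enough zeros. Let $K$ consist of the first $k$ indices with a
zero diagonal entry, and let $R$ consist of the next $\rho$. Draw the alternating matrix
$B_R$ uniformly.

For each $S_0\subseteq R$, let $S\subseteq S_0$ index the lexicographically first row basis
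of $B_{S_0}$. Let $\Gamma_S$ be $B_S^{-1}$, padded with zeros to an $R\times R$ matrix. In
terms of the block $C=B_{R,K}$, which is not yet drawn, let $\psi_S(w)$ be the vector that
equals $w$ on $K$, equals $\Gamma_SCw$ on $R$, and is zero elsewhere. Consider the event
\[
E_S:\qquad B_K=C^{\top}\Gamma_SC\quad\text{and}\quad q_e\circ\psi_S=f_e\ \text{ for all }
e\in\I .
\]
The image of $\psi_S$ consists of the vectors $v$ supported on $K\cup S$ for which $Bv$
vanishes on $S$. On $E_S$, these $Bv$ also vanish on $K$. Hence $(K\cup S,\psi_S)$ is a
frame. The matrix $C^{\top}\Gamma_SC$ is alternating. By Lemma~\ref{lem:restrict}, for every
$B_R$ and $C$, a uniform completion of the summary therefore lies in $E_S$ with the same
probability
\[
\pi=2^{-\binom k2}|\Q_k|^{-r}\ge2^{-k^3}.
\]

The algorithm draws $S_0\subseteq R$ uniformly and completes the summary uniformly subject
to $E_S$. To do so, it draws all remaining entries of $B$ outside $B_K$ uniformly and sets
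$B_K=C^{\top}\Gamma_SC$. For each $e$ it draws a uniform $q\in\Q_D$ and sets
$q_e(v)=q(v)-q(\psi_S(v_K))+f_e(v_K)$. This function is uniform among those with
$q_e\circ\psi_S=f_e$.

\emph{The distance from uniform.} The density of the output with respect to the uniform
distribution is
\[
\Lambda=\frac1{2^{\rho}\pi}\sum_{S_0\subseteq R}\one_{E_S}.
\]
It has mean $1$, so it suffices to show that $\Ex\Lambda^2\le1+o(1)$ for a uniform summary.

Fix $B_R$ and two sets $S_0,S_0'$, with row bases $S,S'$. Put
$\Theta=\Gamma_S+\Gamma_{S'}$. The rows of $\Theta$ indexed by $S\setminus S'$ are rows of
$\Gamma_S$ and are linearly independent. A union bound over the nonzero vectors of $\F^k$
shows that $\Theta C$ fails to be injective with probability at most
$2^{k-|S\setminus S'|}$.

If both $E_S$ and $E_{S'}$ hold, then $C^{\top}\Theta C=0$. The probability that
$C^{\top}\Theta C=0$ and $\Theta C$ is injective is at most $2^{-\binom k2}$. Indeed, the
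$j$th column $C_j$ must then be orthogonal to the $j-1$ independent vectors
$\Theta C_1,\dots,\Theta C_{j-1}$. For such a $C$, the images of $\psi_S$ and $\psi_{S'}$
meet only in $0$. By Lemma~\ref{lem:restrict}, the conditions on $B_K$ and on the $q_e$ then
hold with probability $2^{-\binom k2}|\Q_k|^{-2r}$. Therefore
\[
\Pr[E_S\cap E_{S'}\mid B_R]\le\pi^2+2^{k-|S\setminus S'|}.
\]

Now $|S\setminus S'|\ge|S_0\setminus S_0'|-\dim\ker B_{S_0}$. A uniform alternating
$s\times s$ matrix maps a fixed nonzero vector to zero with probability $2^{1-s}$, so
$\Ex|\ker B_{S_0}|\le3$ for each $S_0$. The average of $2^{-|S_0\setminus S_0'|}$ over all
pairs $S_0,S_0'$ is $(7/8)^{\rho}\le2^{-3k^3}$. Thus
\[
\Ex\Lambda^2\le1+3\cdot2^{k-3k^3}\pi^{-2}\le1+3\cdot2^{k-k^3}.\qedhere
\]
\end{proof}

\subsection{Realizing a Summary}

We will repeatedly use the following observation. If an affine map between
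finite-dimensional vector spaces over $\F$ is onto, then a uniform preimage of a uniform
target is uniform, and Gaussian elimination samples it in polynomial time.

The first lemma will choose the edges at a tester. It solves a subset sum problem one binary
digit at a time, a familiar device modulo powers of two. Split a list of $u$ linear forms on
$\F^D$ into $4D$ consecutive groups of size $3D^2$. Call the list \emph{rich} if, in every
group, the functions $[\ell]$ span the $\F$-vector space $\Q_D/2\Q_D$.

\begin{lemma}\label{lem:sum}
A uniformly random list is rich with probability at least $1-4D\cdot2^{-\binom D2}$.
Moreover, there is a randomized polynomial-time algorithm that takes a rich list
$\ell_1,\dots,\ell_u$ and $q\in\Q_D$ and returns $a\in\{0,1\}^u$ with the following
property. If $q$ is uniform, then $a$ is exactly uniform, and $\sum_za_z[\ell_z]=q$ with
probability at least $1-2^{-D}$.
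\end{lemma}

\begin{proof}
The space $\Q_D/2\Q_D$ has dimension $D(D+1)/2$. By \eqref{eq:square}, the coordinates of
$[\ell]$ in it are the coefficients of $\ell$ and their pairwise products. A nonzero linear
functional on this space, evaluated at $[\ell]$, is thus a nonzero multilinear polynomial of
degree at most two in the coefficients of $\ell$. It vanishes with probability at most
$3/4$. So a group fails to span with probability at most
$2^{D(D+1)/2}(3/4)^{3D^2}\le2^{-\binom D2}$.

Given a rich list, first draw $a'$ uniformly subject to $\sum_za'_z[\ell_z]\equiv q$ modulo
$2\Q_D$. If $q$ is uniform, then so is $a'$. The remainder $q'=q-\sum_za'_z[\ell_z]$ is then
uniform in $2\Q_D\cong\F^D$ and independent of $a'$.

Next, arrange the groups in $2D$ pairs. In the $b$th pair, use linear algebra to find a set
$J_b$, depending only on the list, that consists of the whole first group and part of the
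second and has $\sum_{z\in J_b}[\ell_z]\in2\Q_D$. Flipping $a'$ on $J_b$ changes the subset
sum by
\[
d_b=\sum_{z\in J_b}[\ell_z]+\sum_{z\in J_b}a'_z\cdot2[\ell_z]\ \in\ 2\Q_D .
\]
The functions $2[\ell_z]$ of one group span $2\Q_D$, and the sets $J_b$ are disjoint. Hence
$d_1,\dots,d_{2D}$ are independent and uniform in $2\Q_D$, and they span it with probability
at least $1-2^{-D}$. If they do, draw $\eta\in\F^{2D}$ uniformly subject to
$\sum_b\eta_bd_b=q'$. Otherwise draw $\eta$ uniformly. Obtain $a$ from $a'$ by flipping each
$J_b$ with $\eta_b=1$. In both cases $\eta$ is uniform given $a'$. So $\eta$ and $a'$ are
independent, and $a$ is uniform. In the first case the subset sum equals $q$.
\end{proof}

Fix $T=\{1,\dots,D\}$ and a set $Y=\{y_e:e\in\I\}$ of $r$ further players. Let
$\Pool=\V\setminus(T\cup Y)$ and $N=|\Pool|$, so that $N\ge0.9n$.

\begin{lemma}\label{lem:random}
W.h.p.\ the graph $\RG(n,\pp)$ has the following properties.
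\begin{enumerate}
\item $\dim\ker M_{\Pool}\le k$.
\item There is no nonzero $x\in\F^{\V}$ with $|x|\le n/200$ such that $Mx$ is constant on
all but at most $h$ elements of $\Pool$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the fact that a set of size $s$ has at most $(200\mathrm e)^{s/200}\le\mathrm
e^{s/20}$ subsets of size at most $s/200$.

For the first property, expand the indicator of $M_\Pool x=0$ in characters:
\[
\Ex|\ker M_\Pool|=2^{-N}\sum_{x,x'\in\F^{\Pool}}\Ex(-1)^{x'^{\top}M_\Pool x}.
\]
Let $a,b,c$ be the sizes of the three classes of players $i$ with $(x_i,x'_i)=(1,0)$,
$(0,1)$ and $(1,1)$. The indicator of an edge occurs in the exponent exactly when its
endpoints lie in two different classes among these three. The term thus has absolute value
at most $(1-2p)^{ab+bc+ca}$. At most $\mathrm e^{3N/20}$ terms have $a,b,c\le N/200$. For
the other terms, choose a class of size greater than $N/200$, in at most $3\cdot2^N$ ways.
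Each member of the other two classes contributes a factor of at most
$\mathrm e^{-pN/100}$. Hence
\[
\Ex|\ker M_\Pool|\le2^{-N}\mathrm e^{3N/20}+3\bigl(1+2\mathrm e^{-pN/100}\bigr)^N=3+o(1).
\]
Markov's inequality gives the claim, since $k\to\infty$.

For the second property, fix $x$ with $|x|=s$, where $1\le s\le n/200$. The entries $(Mx)_z$
with $z\in\Pool$ and $x_z=0$ are independent. Each takes either value with probability at
least $\frac12(1-(1-2p)^s)\ge0.4\min\{ps,1\}$. After we choose the constant and $h$
exceptional elements, at least $n/4$ of these entries are prescribed. So $x$ violates the
property with probability at most $2n^h\exp(-n\min\{ps,1\}/10)$. Summing separately over
$s\le1/p$ and $s>1/p$ bounds the failure probability by
\[
2n^h\Bigl(\sum_{s\ge1}n^s\mathrm e^{-nps/10}+\mathrm e^{n/20}\mathrm e^{-n/10}\Bigr)
\le6n^h\mathrm e^{-np/20}.
\]
This is $o(1)$ by \eqref{eq:room}.
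\end{proof}

\begin{proposition}\label{prop:realize}
There is a randomized polynomial-time algorithm that takes $\pp$ and a summary, returns a
graph $G$, and either reports failure or returns sets $Z_0,T,Y$ through which $G$ realizes
the summary. If the summary is uniform, then $G$ has distribution $\RG(n,\pp)$ and the
failure probability is $o(1)$.
\end{proposition}

\begin{proof}
Mark each pair of players \emph{free}, independently with probability $2p$. Make every other
pair $\{i,j\}$ an edge with probability $(p_{ij}-p)/(1-2p)$; there are no such pairs if
$p=1/2$. Deciding the free pairs by fair coins would produce $\RG(n,\pp)$. We call this the
\emph{reference experiment}. The algorithm instead decides the free pairs as follows.
Whenever it reports failure, it decides all remaining ones by fair coins.

\begin{enumerate}
\item Decide the free pairs inside $\Pool$ by fair coins. Let $Z_0$ index the
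lexicographically first row basis of $M_\Pool$, and put $\Gamma=M_{Z_0}^{-1}$. Fail if
$|\Pool\setminus Z_0|>k$, or if some $y_e$ has fewer than $h$ free pairs to $\Pool$.

\item Greedily choose disjoint sets $U_e\subseteq Z_0$ of size $u$ such that all pairs
between $y_e$ and $U_e$ are free. This is possible since $h=ru+k$. Let $U$ be their union.
Decide all remaining free pairs by fair coins, except those between $T$ and $Z_0$ and those
between each $y_e$ and $U_e$.

\item For $j=1,\dots,D$, determine the column $W_j$ of $W=M_{Z_0,T}$ as follows. Draw fresh
uniform bits $X_{zj}$ for $z\in U$, and consider the equations
\begin{equation}\label{eq:column}
\begin{aligned}
W_i^{\top}\Gamma W_j&=B_{ij}+M_{ij} &&(i<j),\\
\one^{\top}\Gamma W_j&=B_{jj}+1,\\
(\Gamma W_j)_z&=X_{zj} &&(z\in U).
\end{aligned}
\end{equation}
The left-hand sides form an affine map of the free entries of $W_j$. Fail if this map is not
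onto. Otherwise choose a uniform solution.

\item For each $e$, the players $z\in U_e$ give the linear forms
$\ell_z(v)=\sum_jX_{zj}v_j=\ext(v)_z$. Fail if this list is not rich. Let $q_e^0\in\Q_D$ be
the contribution to $n_{y_e}(\ext(v))$ modulo $4$ of the neighbors of $y_e$ outside $U_e$.
Apply Lemma~\ref{lem:sum} to $q_e-q_e^0$, and join $y_e$ to those $z\in U_e$ with $a_z=1$.
Fail if $\sum_za_z[\ell_z]\ne q_e-q_e^0$.
\end{enumerate}

\emph{Correctness.} Since $M_{Z_0}$ is symmetric with unit diagonal, every vector $b$
satisfies
\[
b^{\top}\Gamma b=(\Gamma b)^{\top}M_{Z_0}(\Gamma b)=\one^{\top}\Gamma b .
\]
So if no failure occurs, \eqref{eq:column} gives the first identity in \eqref{eq:realize},
and step~4 gives the second.

\emph{Distribution.} Suppose that the summary is uniform. In round $j$ of step~3, the
right-hand sides of \eqref{eq:column} are uniform and independent of everything used before.
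The same holds for $q_e-q_e^0$ in step~4. Each batch of free pairs is therefore uniform
given the past. So the marks and the graph have the same joint distribution as in the
reference experiment.

\emph{Failure probability.} Step~1 fails with probability $o(1)$, by Lemma~\ref{lem:random},
the Chernoff bound and \eqref{eq:room}. By Lemma~\ref{lem:sum}, step~4 fails with
probability at most $r\bigl(4D\cdot2^{-\binom D2}+2^{-D}\bigr)=o(1)$.

Failure in step~3 is determined by the marks and the graph, so we may bound its probability
in the reference experiment. Suppose that round $j$ fails. Then there is a nonzero triple
$(a,a_0,b')$, with $a\in\F^T$ supported on $\{1,\dots,j-1\}$, $a_0\in\F$, and
$b'\in\F^{Z_0}$ supported on $U$, such that
\[
b=\Gamma(Wa+a_0\one+b')
\]
vanishes at every $z\in Z_0$ for which $\{j,z\}$ is free.

Let $x$ equal $b$ on $Z_0$, equal $a$ on $T$, and be zero elsewhere. On $Z_0$ we have
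$Mx=a_0\one+b'$. Since $U\ne Z_0$ and the triple is nonzero, $x\ne0$. Also, $Mx$ is constant
on $Z_0\setminus U$, which omits at most $h$ elements of $\Pool$. Unless the second property
in Lemma~\ref{lem:random} fails, we conclude that $|b|\ge n/200-D\ge n/400$.

There are at most $2^{h+D}$ triples. The vectors $b$ that they define depend only on
$M_\Pool$, on $U$, and on $W_1,\dots,W_{j-1}$. In the reference experiment these are
independent of the marks between $j$ and $\Pool$. So the probability that, for some $j$,
these marks miss the support of some such $b$ with $|b|\ge n/400$ is at most
$D\,2^{h+D}(1-2p)^{n/400}$. This is $o(1)$ by \eqref{eq:room}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Draw a summary and a frame by Proposition~\ref{prop:plant}, and pass the summary to the
algorithm of Proposition~\ref{prop:realize}. If neither algorithm fails, return the graph
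and the $m$-frame given by Lemma~\ref{lem:lift}. Replacing the planted summary by a uniform
one changes the distribution of the graph and of the failure report by $o(1)$ in total
variation. Proposition~\ref{prop:realize} therefore shows that this is an $m$-sampler.
\end{proof}

\section{Games on Erd\H{o}s--R\'enyi Graphs}\label{sec:ER}

\begin{theorem}\label{th:threshold}
Fix $\varepsilon>0$, and let $p=p(n)$.
\begin{enumerate}
\item If $\min\{p,1-p\}\le(1-\varepsilon)/n$, there is a polynomial-time algorithm that,
w.h.p.\ over $G\sim\RG(n,p)$, decides the existence of a PSNE in every BNPG game on $G$.
\item If $\min\{p,1-p\}\ge(1+\varepsilon)/n$, then $\RG(n,p)$ has an $m$-sampler with
$m=\lfloor n^{1/44}\rfloor$. In particular, the conclusions of
Proposition~\ref{prop:hard} hold.
\end{enumerate}
\end{theorem}

\subsection{Games Near Trees and Complete Graphs}

The first part uses a routine extension of the algorithms in~\cite{yu2020}.

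\begin{proof}[Proof of Theorem~\ref{th:threshold}, part 1]
Let $H=G$ if $p\le1/2$, and let $H$ be the complement of $G$ otherwise. A random graph with
edge probability at most $(1-\varepsilon)/n$ w.h.p.\ has at most one cycle in each
component~\cite{erdos1960}. Assume that this holds for $H$.

Try every value of $\tau=|x|$. Let $s_i$ be the number of investing neighbors of $i$ in $H$.
Then $n_i(x)$ is $s_i$ if $H=G$, and $\tau-x_i-s_i$ otherwise. So for fixed $\tau$, the
best-response condition of player $i$ is a constraint on $(x_i,s_i)$. We must decide whether
some profile with $\tau$ investors satisfies all these constraints.

For each component we compute the attainable numbers of investors. If the component has a
cycle, delete one edge of the cycle, try the four action pairs of its endpoints, and adjust
their constraints. Root the resulting tree and process it from the leaves. For a node $i$
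and each action of its parent, record the pairs consisting of $x_i$ and the number of
investors in the subtree of $i$ that are consistent with all constraints in that subtree.
These pairs are found by adding the children one at a time, keeping track of $x_i$, the
number of investing children, and the number of investors so far. All tables have polynomial
size. A final dynamic program over the components tests whether the total can be $\tau$.
\end{proof}

\subsection{Games on Sparse Graphs and Their Complements}

When the expected degree is constant, a tester has too few random edges for the method of
Section~\ref{sec:dense}. We use explicit frames instead. The \emph{$s$-subdivision} of a
graph replaces each edge by a path with $s$ internal nodes.

\begin{proposition}\label{prop:explicit}
One can construct in polynomial time graphs $H^+$ and $H^-$, with $O(m^2)$ nodes and maximum
degree at most $5$, with the following property. For every $s\ge0$ divisible by $24$, the
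$s$-subdivision of $H^+$ and the complement of the $s$-subdivision of $H^-$ have explicitly
given $m$-frames.
\end{proposition}

\begin{proof}
Build a linear circuit over $\F$ whose $k$ input wires carry $w=(t,\lambda)$. Each gate
defines a new wire as a copy of an earlier wire or as the sum of two earlier wires. For each
$e$, the circuit has three output wires of its own, carrying $\alpha_e$, $\beta_e$ and
$\alpha_e+\beta_e+\lambda_e$. Using chains of copies, we need $O(m^2)$ wires, each read by
at most two gates, and no gate needs to read an output wire. Finally, attach a chain of
three more copies to every wire. The number of wires with value $1$ is then always divisible
by $4$.

Let $H_0$ have the wires, the gates and the testers $y_e$ as its nodes. Join every gate to
the wires that it reads or defines, and join $y_e$ to its three output wires. The maximum
degree is at most $4$. Consider the profiles $x$ on $H_0$ such that
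\begin{equation}\label{eq:even}
\text{the testers abstain, and every wire and gate has an even number of investing
neighbors.}
\end{equation}
The conditions at the gates say that the wires carry an evaluation of the circuit. The
condition at the wire defined by a gate involves only that gate and later gates. By backward
induction, all gates abstain, and then the conditions at all wires hold. So the solutions of
\eqref{eq:even} are parametrized linearly and bijectively by $w\in\F^k$. In each solution
$|x|$ is divisible by $4$, and $y_e$ has $f_e(w)$ investing neighbors, by \eqref{eq:f}.

In both constructions below, $Z$ consists of all nodes other than the testers. We write
$z_0,z_1,\dots,z_{s+1}$ for the actions along a subdivided edge.

Obtain $H^+$ by attaching a leaf to each wire and each gate of $H_0$. In its
$s$-subdivision, the equations of $\ker_ZM$ at internal nodes are
$z_{i-1}+z_i+z_{i+1}=0$. Their solutions are determined by $(z_0,z_1)$ and have period $3$.
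So for any end values there is exactly one solution, and it has $z_1=z_{s+1}$ and $z_s=z_0$.
Thus each original node sees the same actions as it would without subdivision. The equation
at a leaf makes it equal to its parent. The two cancel in the equation at the parent, which
leaves exactly \eqref{eq:even}. This gives an $m$-frame.

Obtain $H^-$ by adding an isolated node $\omega$ to $H_0$, and let $A$ be the adjacency
matrix of its $s$-subdivision. In the complement, $(Mx)_i=|x|+(Ax)_i$ over $\F$. The
equation at $\omega$ says that $|x|$ is even, and the other equations of $\ker_ZM$ then say
that $Ax$ vanishes on $Z$. At internal nodes this means $z_{i-1}=z_{i+1}$. Again there is
exactly one solution for given end values, it has $z_1=z_{s+1}$ and $z_s=z_0$, and we are
left with \eqref{eq:even}. The interior of each path holds $s/2$ copies of each end value,
and $4$ divides $s/2$. So the number of investors other than $\omega$ is divisible by $4$,
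and the equation at $\omega$ gives $x_\omega=0$. In the complement, $y_e$ therefore has
$-f_e(w)$ investing neighbors modulo $4$. This too gives an $m$-frame.
\end{proof}

With $s=0$, this proposition and Theorem~\ref{th:frame} recover the NP-completeness theorem
of~\cite{yu2020} under deterministic reductions. To find the subdivisions in a random graph,
we use a standard branching process exploration.

\begin{proposition}\label{prop:subdivision}
Fix $\varepsilon>0$, and let $(1+\varepsilon)/n\le p\le n^{-1/2}$. Let $H$ have at most
$n^{1/20}$ nodes and maximum degree at most $5$. A polynomial-time algorithm w.h.p.\ finds
in $\RG(n,p)$ an induced copy of the $s$-subdivision of $H$, for some $s$ divisible by $24$.
\end{proposition}

\begin{proof}
Let $N=\lfloor(1+\varepsilon/2)/p\rfloor$ and $\mu=Np$. Then $N\ge\sqrt n$,
$n-N=\Omega(n)$, and $1+\varepsilon/3\le\mu\le1+\varepsilon/2$. Let $L$ be the least
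multiple of $12$ with $\mu^{L-1}\ge N^{0.6}$. Then $L=O(\log N)$ and $\mu^L=O(N^{0.6})$.

Initially no node is discovered. To \emph{expand} a discovered node, reveal its pairs with
$N$ undiscovered nodes. The neighbors found become discovered and are its children. No node
is expanded twice, so no pair is revealed twice. A \emph{trial} discovers a new root and
expands it and all its descendants of depth less than $L$. The trial is \emph{good} if the
root has at least five children, and each of the first five has at least $N^{0.6}/2$
descendants at depth $L$. We perform $\lceil N^{0.2}\rceil$ trials.

As long as $N$ undiscovered nodes remain, the trials are independent branching processes
with offspring distribution $\mathrm{Bin}(N,p)$. The expected total size of these processes
is $O(N^{0.8})$, so w.h.p.\ we never run out of nodes. Generation $j$ of such a process has
mean $\mu^j$ and second moment at most $\mu^{2j+1}/(\mu-1)$. By the Paley--Zygmund
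inequality, its size is at least $\mu^j/2$ with probability at least $(\mu-1)/(4\mu)$. The
probability of having at least five children is also bounded away from $0$. So each trial is
good with probability bounded away from $0$, and w.h.p.\ at least $N^{0.1}\ge n^{1/20}$
trials are good.

Assign distinct good trials to the nodes of $H$. In each of them, assign distinct children
among the first five to the incident edges. Every edge of $H$ now has two sets of nodes at
depth $L$, and the pairs between them are unrevealed. Reveal these pairs one at a time until
an edge appears. This fails with probability at most
$(1-p)^{N^{1.2}/4}\le\exp(-N^{0.2}/4)$, so w.h.p.\ it succeeds for all edges of $H$. The
chosen roots, the edges found, and the tree paths from their endpoints to the roots form a
$2L$-subdivision of $H$.

This subgraph has $O(N^{0.1}\log N)$ nodes. The only revealed edges are tree edges and the
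connecting edges, and those with both endpoints in the subgraph belong to it. Every other
pair of its nodes is a revealed non-edge or is unrevealed. The expected number of additional
edges is therefore $O(pN^{0.2}\log^2N)=o(1)$, and w.h.p.\ the subgraph is induced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}, part 2]
If $\min\{p,1-p\}\ge n^{-1/2}$, apply Theorem~\ref{th:main} with $\delta=1/2$. Otherwise,
draw $G\sim\RG(n,p)$. The graphs $H^+$ and $H^-$ have $O(n^{1/22})$ nodes. If $p<n^{-1/2}$,
apply Proposition~\ref{prop:subdivision} to $G$ and $H^+$. If $1-p<n^{-1/2}$, apply it to
the complement of $G$ and $H^-$. In both cases, Proposition~\ref{prop:explicit} w.h.p.\
gives an $m$-frame in an induced subgraph of $G$, and hence in $G$.
\end{proof}

\section{Conclusion}

The hardness of deciding whether a BNPG game has a PSNE does not require a specially
designed network. With worst-case costs, and under randomized reductions, it holds for one
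fixed externality function on almost every graph, and on random perturbations of any graph
at rate $n^{\delta-1}$. For Erd\H{o}s--R\'enyi graphs the transitions occur at $p=1/n$ and
$p=1-1/n$. We have not optimized the exponents in the size of the frames. It remains open
whether perturbing an arbitrary network at rate $O(1/n)$ is enough, and what happens when
the costs are random as well.

\end{document}
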